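# The storage capacity of monostable recurrent perceptrons with bipolar outputs

Claude

*Autonomous unpublished manuscript*

**Abstract** A perceptron with $m$ inputs stores about $2m$ random associations. This paper determines what is gained when $n$ perceptrons sharing these inputs are coupled by symmetric feedback, as the cells of a space-variant Cellular Neural Network (CNN) without hidden cells. The network must be monostable, i.e., have one equilibrium for every constant drive, and its steady-state outputs must equal the desired bipolar patterns exactly. A projected form of the Recurrent Perceptron Learning Algorithm (RPLA) is shown to terminate precisely when such a network exists. For independent uniform bipolar inputs and outputs, with $m\to\infty$ and $m^b\le n\le e^m$ for a fixed $b>1$, the capacity is $(2+o(1))\,m\ln(n/m)$. Neighborhoods of $O(m\ln n)$ cells attain it. Both requirements matter. Without monostability, of the order of $n$ random outputs can be associated with distinct bipolar inputs. With a fixed output tolerance, a monostable network associates of the order of $n/\ln n$ random outputs with weakly correlated bipolar inputs.

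**Key words** Cellular neural networks · Recurrent perceptron · Storage capacity · Global stability · Learning

## 1 Introduction

The networks studied here consist of $n$ cells of the type introduced by Chua and Yang (1988), all driven by one constant input vector $u\in\mathbb R^m$:

$$\dot x=-x+Wy+Bu, \tag{1}$$

$$y_i=f(x_i)=\tfrac12\left(|x_i+1|-|x_i-1|\right). \tag{2}$$

The feedback matrix $W$ is symmetric, so every trajectory converges to an equilibrium (Chua and Yang 1988; Forti and Tesi 2001). Thresholds correspond to an input which is always 1. The weights may vary from cell to cell. A *training set* consists of $p$ inputs $u^s$ and desired outputs $d^s\in\{-1,1\}^n$. A network *realizes* it if the steady-state output for $u^s$ is $d^s$, for every $s$. Thus every cell has a prescribed output, and none is free to act as a hidden unit.

Two classical theorems describe the case $W=0$. The perceptron rule finds a solution whenever one exists (Novikoff 1962), and for random desired outputs a cell has a solution up to $p\approx2m$ (Cover 1965). With feedback, making the desired outputs equilibria is still a problem of linear inequalities (Zou et al. 1990), and the capacity for storing fixed points is well studied (Gardner 1988; Alemi et al. 2015). An equilibrium, however, need not be the one which the network reaches. This is the difference between local and global learning (Nossek 1996). A standard remedy is to make the network globally stable (Balsi 1992; Forti and Tesi 1995; Winston and Kolter 2020). To our knowledge, the capacity of such networks has not been determined. The recent sharp thresholds of Barnfield et al. (2026) and Giorlandino et al. (2026) concern linear memories without feedback.

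Güzeliş et al. (1999) approached global learning with the RPLA, a perceptron rule driven by the steady-state outputs of the network. They proved convergence under conditions additional to the existence of a solution, and observed that the rule learns linearly separable tasks when the cells are uncoupled. This raises the question of how far beyond linear separability such a rule can be guaranteed to go.

The question is answered here for *monostable* networks, those which have exactly one equilibrium for every constant vector put in place of $Bu$. A projected RPLA terminates if and only if a monostable solution exists (Theorem 1). For independent uniform bipolar patterns, with $m\to\infty$ and $m^b\le n\le e^m$ for a fixed $b>1$, the probability of this event drops from one to zero at

$$p=(2+o(1))\,m\ln\frac nm \tag{3}$$

(Theorem 3). Feedback therefore multiplies Cover's capacity by $\ln(n/m)$. The gain is collective: if $n$ is polynomial in $m$, Cover's formula shows that at this load, with high probability, no cell has a linearly separable task. The gain is also small compared with the $n$ feedback weights of a cell, and indeed $O(m\ln n)$ neighbors per cell suffice for it (Theorem 4).

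Section 2 expresses realizability by matrix conditions. The RPLA is analyzed in Sect. 3. Section 4 gives bounds for general inputs, proves Eq. 3, and treats local connections. Section 5 shows that Eq. 3 depends on both monostability and exact saturation.

## 2 Steady-state outputs of monostable networks

Let $U$ and $D$ be the matrices with columns $u^s$ and $d^s$. The entries of $D$ are $d_{is}$, and its $i$th row, written as a column, is $d_i\in\{-1,1\}^p$. Let $\Pi$ be the orthogonal projector of $\mathbb R^p$ onto the row space of $U$, and let $P=I-\Pi$ be the projector onto $\ker U$. The coordinate vectors are $e_s$. Unless otherwise stated, $\|\cdot\|$ is the Euclidean or operator norm.

Put $Q=I-W$. The equilibrium outputs for a drive $h$ are the Karush–Kuhn–Tucker points of $\frac12y^TQy-h^Ty$ on $[-1,1]^n$. If $Q\succ0$, there is exactly one. Otherwise, for $h=0$ there is a nonzero minimizer in addition to the equilibrium $y=0$. Hence the network is monostable if and only if $Q\succ0$.

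Call a matrix $G$ *compatible* with $Y\in[-1,1]^{n\times p}$ if $G_{is}Y_{is}\ge0$ for all $i,s$, and $G_{is}=0$ wherever $|Y_{is}|<1$. At an equilibrium, $x-y=Bu-Qy$. So a monostable network has the columns of $Y$ as its steady-state outputs if and only if

$$G=BU-QY\quad\text{is compatible with }Y. \tag{4}$$

The first lemma eliminates the weights from Eq. 4. Its last step is the standard solution of a symmetric matrix equation (Khatri and Mitra 1976).

**Lemma 1** *Let $Y$ have rank $p$, let $G$ be compatible with $Y$, and put $M=Y^TG$. If the bilinear form $v^TMv'$ is symmetric and negative definite on $\ker U$, then some monostable network has the steady-state outputs $Y$.*

*Proof* The matrix $T=-MP-PM^T+PMP+k\Pi$ is symmetric and satisfies $TP=-MP$. It is positive definite on $\ker U$, and hence on $\mathbb R^p$ for large $k$. Since $(M+T)P=0$ and $Y$ has rank $p$, there is a $B$ with $Y^TBU=M+T$. Put $F=BU-G$, so that $Y^TF=T$, and let

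$$Q=FT^{-1}F^T+I-Y(Y^TY)^{-1}Y^T.$$

Then $Q\succeq0$ and $QY=F$, which is Eq. 4. If $v^TQv=0$, then $v=Yc$ for some $c$, and $Tc=F^Tv=0$. Thus $Q\succ0$. ∎

Let $K_s\subset\mathbb R^p$ be the convex cone generated by the $n$ vectors $d_{is}d_i$. A matrix $M$ equals $D^TG$ for some $G$ compatible with $D$ exactly when its $s$th column lies in $K_s$ for every $s$.

**Lemma 2** *Suppose that, for each $s$, the interior of $K_s$ contains a vector $c^s$ belonging to the sum of the row space of $U$ and $\operatorname{span}\{e_t:t>s\}$. Then a monostable network realizes the training set.*

*Proof* As $K_s$ has interior points, $D$ has rank $p$. There are numbers $a_{ts}$ such that $\langle c^s,v\rangle=\sum_{t>s}a_{ts}v_t$ on $\ker U$. Let the $s$th column of $M$ be

$$\mu^s(c^s-\eta e_s)+\sum_{t<s}\mu^ta_{st}e_t,$$

where $\mu^s$ is the $s$th power of $\mu$. This column lies in $K_s$ if $\eta>0$ is small and $\mu$ is large. On $\ker U$,

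$$v^TMv'=-\eta\sum_s\mu^sv_sv'_s+\sum_{t<s}\mu^ta_{st}(v_sv'_t+v_tv'_s).$$

This form is symmetric. In the variables $\mu^{s/2}v_s$ its matrix tends to $-\eta I$ as $\mu\to\infty$. Lemma 1 applies. ∎

**Lemma 3** *Suppose that a symmetric matrix $N\succeq0$ satisfies $UN=0$ and $d_{is}(Nd_i)_s>0$ for all $i,s$. Then no monostable network realizes the training set.*

*Proof* If Eq. 4 held with $Y=D$, then, since $DN\ne0$,

$$0\le\operatorname{tr}(G^TDN)=-\operatorname{tr}(N^{1/2}D^TQDN^{1/2})<0.\qquad∎$$

Multiplying Eq. 4 by a positive diagonal matrix $\Delta$ preserves compatibility. Lemma 3 and the upper bounds below therefore also hold for nonsymmetric networks with $\Delta Q+Q^T\Delta\succ0$, the global stability condition of Forti and Tesi (1995).

## 3 Convergence of the recurrent perceptron learning algorithm

Let $\mathcal L$ be a linear space of weight pairs $\theta=(W,B)$, with $W$ symmetric, which contains $(I,0)$. It carries the Frobenius inner product. Examples are fully connected networks, locally connected networks, and the symmetric templates with 11 coefficients of Güzeliş et al. (1999).

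The following form of the RPLA is used. Start from $\theta=0$ and present the samples cyclically. For sample $s$, let the network settle from its initial state, which may depend on $s$, to an output $y$. If $y\ne d^s$, make the correction

$$\theta\leftarrow\theta+\psi,\qquad \psi=\operatorname{proj}_{\mathcal L}\left(\omega y^T,\ \omega (u^s)^T\right),\qquad \omega=\frac{d^s-y}{\|d^s-y\|_\infty}. \tag{5}$$

Stop after a cycle without corrections. No lower bound is imposed on the self-feedback. In the *projected* RPLA, each correction is followed by projection onto the closed convex cone $\mathcal C=\{\theta\in\mathcal L:W\preceq0\}$.

**Theorem 1** *If a monostable network in $\mathcal L$ realizes the training set, both forms of the RPLA terminate. The projected form terminates only in this case, and its result is monostable.*

*Proof* Let $(W_*,B_*)$ be a monostable solution. Write $I-W_*=Q'+\lambda I$ with $\lambda>0$ and $Q'\succeq0$, and put $\theta_*=(-Q',B_*)\in\mathcal C$. Let $g^s$ be the $s$th column of the matrix $G$ of this solution. Each nonzero $\omega_i$ has the sign of $d_{is}$, and $\omega$ is a positive multiple of $d^s-y$. Hence

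$$\langle\theta_*,\psi\rangle=\langle\omega,\ g^s+\lambda d^s+Q'(d^s-y)\rangle\ge\lambda\|\omega\|_1.$$

At the equilibrium $x$ of the current network, $d_{is}x_i<1$ wherever $\omega_i\ne0$. So $\langle\theta,\psi\rangle=\langle\omega,x\rangle\le\|\omega\|_1$. Also $\|\psi\|^2\le R^2\|\omega\|_1$, where $R^2=n+\max_s\|u^s\|^2$. Projection onto $\mathcal C$ neither increases $\|\theta\|$ nor decreases $\langle\theta_*,\theta\rangle$.

If $\sigma$ is the sum of $\|\omega\|_1$ over the corrections made so far, it follows that $\langle\theta_*,\theta\rangle\ge\lambda\sigma$ and $\|\theta\|^2\le(2+R^2)\sigma$. Thus

$$\sigma\le(2+R^2)\|\theta_*\|^2/\lambda^2.$$

Each correction adds at least 1 to $\sigma$. The last assertion holds because every network in $\mathcal C$ is monostable. ∎

This is Novikoff's argument. Positive definiteness plays the part of the passivity conditions used for adaptive systems with output feedback (Landau 1976; see also Rupp and Sayed 1997).

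## 4 Storage capacity

From now on the entries of $D$ are independent uniform signs. "With high probability" means with probability tending to one.

### 4.1 A lemma on random cones

For $|a|\le1$, let

$$\mathcal I(a)=\tfrac12\left[(1+a)\ln(1+a)+(1-a)\ln(1-a)\right]=\sum_{k\ge1}\frac{a^{2k}}{2k(2k-1)}.$$

The ratio $\mathcal I(a)/a^2$ increases from $1/2$ to $\ln2$ on $(0,1]$. The next lemma follows the half-space approach to random polytopes of Dyer et al. (1992) and Hayakawa et al. (2023).

**Lemma 4** *For every $\varepsilon>0$ there is a $C_\varepsilon$ with the following property. Let $c\in\mathbb R^p$ satisfy $c_s=1$ and $|c_t|<1$ for $t\ne s$, and put $J=\sum_{t\ne s}\mathcal I(c_t)$. If $n\ge C_\varepsilon\,p\,e^{(1+\varepsilon)J}$, then $c$ is interior to $K_s$ with probability at least $1-n^{-2}$.*

*Proof* The generators of $K_s$ have $s$th coordinate 1. Delete this coordinate from them and from $c$. They become independent uniform points $\xi$ of $\{-1,1\}^{p-1}$. It suffices to show that each half-space $\{\xi:\langle\xi-c,v\rangle>0\}$, $v\ne0$, contains one of these points.

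We first bound the probability of such a half-space from below. Choose $\eta\in(0,1)$ with $(1+\varepsilon/2)\mathcal I(1-\eta)\ge\ln2$. For each $t$ with $|c_t|>1-\eta$, require $\xi_tv_t\ge0$. This has probability at least $1/2\ge e^{-(1+\varepsilon/2)\mathcal I(c_t)}$, and it makes $(\xi_t-c_t)v_t$ positive unless $v_t=0$.

Let $T$ be the set of remaining coordinates. If $v$ vanishes on $T$, nothing more is needed. Otherwise let $\mu$ be the product law on $\{-1,1\}^T$ with means $c_t$. Under $\mu$, the variable $Z=\sum_{t\in T}(\xi_t-c_t)v_t$ is centered and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. Here and below, constants depend only on $\varepsilon$. By Hölder's inequality,

$$\mu(Z>0)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}\ge\frac1{4C}.$$

The log-likelihood ratio $L=\sum_{t\in T}\ln(1+c_t\xi_t)$ has $\mu$-mean $J_T=\sum_{t\in T}\mathcal I(c_t)$ and variance $O(J_T)$. By Chebyshev's inequality, the event $\{Z>0,\ L\le J_T+C'\sqrt{J_T}\}$ has $\mu$-probability at least $1/(8C)$ for a suitable $C'$. Its uniform probability is then at least $e^{-J_T-C'\sqrt{J_T}}/(8C)$. Altogether, each half-space has probability greater than $\alpha=c_\varepsilon e^{-(1+\varepsilon/2)J}$, for some $c_\varepsilon>0$.

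Half-spaces in $\mathbb R^{p-1}$ have VC dimension $p$. Put $\nu=n/p$. By the $\varepsilon$-net theorem (Blumer et al. 1989), if $n\ge\max(p,8/\alpha)$, the points miss some half-space of probability greater than $\alpha$ with probability at most $2(2e\nu)^p2^{-\alpha n/2}$. The hypothesis gives $\alpha\nu\ge c_\varepsilon\nu^{\varepsilon/(2+2\varepsilon)}$ and $\nu\ge C_\varepsilon$. For large $C_\varepsilon$, the theorem applies and the failure probability is at most $2(2e\nu)^{-3p}\le n^{-2}$. ∎

### 4.2 General inputs

For a nonempty set $S$ of samples, let $\Pi^S$ be the projector onto the row space of the matrix $(u^s)_{s\in S}$. Its diagonal entries are the leverages of least-squares regression. Define

$$\kappa(U)=\max_{S}\ \frac1{\max_{s\in S}\Pi^S_{ss}}.$$

**Theorem 2** *Let the inputs be nonzero, with $u^s\ne\pm u^t$ for $s\ne t$, and let $\varepsilon>0$. The probability that a monostable network realizes the training set is*

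*(a) at least $1-1/n$ if $n\ge C_\varepsilon\,p\,2^{(1+\varepsilon)\kappa(U)}$;*

*(b) at most $2np\,e^{-\kappa(U)/2}$.*

*Proof* (a) By repeatedly removing a sample of greatest leverage, order the samples so that $s$ has the greatest leverage in $S=\{1,\dots,s\}$. Let $c^s$ be $\Pi^Se_s/\Pi^S_{ss}$, padded with zeros. It lies in the subspace required by Lemma 2, and $\|c^s\|^2=1/\Pi^S_{ss}\le\kappa(U)$. For $t<s$,

$$|\Pi^S_{ts}|\le(\Pi^S_{tt}\Pi^S_{ss})^{1/2}\le\Pi^S_{ss}.$$

Equality throughout would give $\Pi^Se_t=\pm\Pi^Se_s$, and hence $u^t=\pm u^s$. So $|c^s_t|<1$. Apply Lemma 4, with $J\le\kappa(U)\ln2$, to each $s$, and then apply Lemma 2.

(b) Discard the samples outside a set $S$ attaining $\kappa(U)$. Since $\sum_t\Pi_{st}^2=\Pi_{ss}$, Hoeffding's inequality gives

$$\mathbb P\left(|(\Pi d_i)_s|\ge r\right)\le2e^{-r^2/(2\Pi_{ss})}. \tag{6}$$

Except with the stated probability, $|(\Pi d_i)_s|<1$ for all $i,s$. Lemma 3 then applies with $N=P$. ∎

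The leverages of a set sum to its rank, so inputs in general position have $\kappa(U)\le\max(1,p/m)$. For all such inputs, $(1-\varepsilon)m\log_2(n/m)$ random outputs can be stored once $n/m$ is large. In contrast with Cover's theorem, the capacity depends on the inputs. For example, the scalar inputs $u^s=2^{-s}$ have $\kappa(U)\le4/3$, which allows $p$ proportional to $n$.

### 4.3 Random inputs

**Theorem 3** *Let the entries of $U$ and $D$ be independent uniform signs, and fix $\varepsilon\in(0,1)$. Let $m\to\infty$ and $n/m\to\infty$, with $n\le e^m$.*

*(a) If $p\le(2-\varepsilon)m\ln(n/m)$, then with high probability a monostable network realizes the training set.*

*(b) If $p\ge2m\ln(n/m)+\varepsilon m\ln n$, then with high probability none does.*

For $n\ge m^b$ with a fixed $b>1$, the two parts give Eq. 3. One input coordinate may be replaced by the constant 1, because replacing $(u^s,d^s)$ by $(-u^s,-d^s)$ does not affect Eq. 4.

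In the proof of (b), the least-squares fit $\Pi d_i$ may exceed 1 in modulus at many entries, so $N=P$ no longer works. These entries are repaired by a small Hebbian correction of $P$, in the spirit of the dual certificates of compressed sensing (Candès and Tao 2005).

*Proof* Subsets of realizable training sets are realizable. So take $p$ to be the largest integer allowed in (a) and the smallest allowed in (b). Then $p/m\to\infty$. With high probability $\|UU^T/p-I\|=o(1)$ (Vershynin 2018, Theorem 4.6.1), and consequently

$$\tau:=\max_s\Pi_{ss}\le(1+o(1))\,m/p. \tag{7}$$

(a) Let $c^s=U^Tu^s/m$. This vector is in the row space of $U$, and it satisfies $c^s_s=1$ and $\|c^s\|^2\le(1+o(1))p/m$. As $p\le2m^2$, Hoeffding's inequality gives $\max_{t\ne s}|c^s_t|=o(1)$ for all $s$, with high probability. Thus

$$J\le(\tfrac12+o(1))\,p/m\le(1-\varepsilon/2+o(1))\ln(n/m).$$

Condition on $U$, apply Lemma 4 with $\varepsilon/2$ to each $s$, and use Lemma 2.

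(b) If $\ln m\le(\varepsilon/10)\ln n$, then $2np\,e^{-1/(2\tau)}\to0$, and Eq. 6 and Lemma 3 with $N=P$ finish the proof. Assume therefore that $p\ge m\ge n^{\varepsilon/10}$.

*Step 1: the projector.* Put $A_s=UU^T-u^s(u^s)^T$. With high probability $A_s\succeq(p/2)I$ for all $s$. The Sherman–Morrison formula gives $|\Pi_{st}|\le|\langle u^s,A_s^{-1}u^t\rangle|$. For $t\ne s$, the vector $A_s^{-1}u^t$ does not depend on $u^s$, and its norm is at most $2\sqrt m/p$. By Hoeffding's inequality, with high probability,

$$\Pi_{st}^2\le(\ln p)/p\qquad(s\ne t). \tag{8}$$

Fix a $U$ of rank $m$ satisfying Eqs. 7–8. Constants below may depend on $\varepsilon$. Note that $|\Pi_{st}|\le\tau=O(1/\ln n)$.

Put $\eta=\varepsilon/100$ and $\rho=(m/n)\,n^{-\varepsilon/4}$. Let $d$ be uniform in $\{-1,1\}^p$, and let $a=\Pi d$. For large $m$, Eqs. 6–7 give

$$\mathbb P(|a_s|>1-4\eta)\le\rho. \tag{9}$$

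Choose an odd $C^2$ function $\varphi$ with $0\le\varphi'\le1$ and $\varphi''$ bounded, which vanishes on $[-1+2\eta,1-2\eta]$ and satisfies $|r-\varphi(r)|\le1-\eta$ for all real $r$. Set $\gamma_s=\varphi(a_s)$, and let $\chi_s$ be the indicator of $|a_s|>1-3\eta$. Then $|\gamma_s|\le|a_s|\chi_s$.

*Step 2: estimates for one row.* For a function $F$ on the cube, let $\partial_tF$ be half the difference of its values at $d_t=1$ and $d_t=-1$. Then $\mathbb E(Fd_t)=\mathbb E\,\partial_tF$. We use the moment inequality (Boucheron et al. 2005)

$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_t(\partial_tF)^2\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2. \tag{10}$$

Flipping $d_t$ moves $a_s$ by $2|\Pi_{st}|\le\eta$. So Taylor's formula gives

$$\partial_t\gamma_s=\Pi_{st}\varphi'(a_s)+O(\Pi_{st}^2\chi_s).$$

The symmetric matrix $(\Pi_{st}^2)$ has row sums at most 1, and hence norm at most 1. It follows that, for every $v$,

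$$\sum_t\left(\partial_t\langle v,\gamma\rangle\right)^2\le C\sum_sv_s^2\chi_s,\qquad\|\mathbb E\,\gamma d^T\|\le C\rho. \tag{11}$$

Since $\gamma$ is an odd function of $d$, it is centered. Equations 9–11 therefore give $\|\mathbb E\,\gamma\gamma^T\|\le C\rho$.

Call a random variable *negligible* if, for some $c>0$ and every fixed $q$, its $L^q$ norm is $O(n^{-c})$. This property is preserved by square roots and by multiplication with powers of $\ln n$ or with variables having bounded moments of all orders. It is also preserved by maxima of $n^{O(1)}$ uniformly negligible variables, as one sees by taking $q$ large. Each $a_s$ has bounded moments of all orders. The following four quantities are negligible.

1. The mean $p^{-1}\sum_s\chi_s$. Bound $\chi_s$ by $\beta(a_s)$, where $\beta$ is a smooth function with values in $[0,1]$, equal to 0 for $|r|\le1-4\eta$ and to 1 for $|r|\ge1-3\eta$. The function $F=\sum_s\beta(a_s)$ has mean at most $p\rho$. The same Taylor expansion gives $\sum_t(\partial_tF)^2=O(p)$. Now use Eq. 10.
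2. The ratio $\|\gamma\|^2/p$, which is at most $\max_sa_s^2\cdot p^{-1}\sum_s\chi_s$.
3. The sum $\sum_{t\ne s}\Pi_{st}\gamma_t$, uniformly in $s$, by Eqs. 8, 10, 11 and item 1.
4. The ratio $(\|a\|^2-m)/p$. Here $\mathbb E\|a\|^2=m$, and $\partial_t\|a\|^2=2\sum_{s\ne t}\Pi_{st}d_s$ has bounded moments, so Eq. 10 applies.

*Step 3: the correction is small.* Form $a_i$ and $\gamma_i$ from each row $d_i$, and define

$$X_i=\gamma_id_i^T/p,\qquad E=\sum_{i=1}^n(X_i+X_i^T),\qquad N=P(I+E)P.$$

By Step 2, both $n\|\mathbb EX_i\|$ and $n\|\mathbb EX_iX_i^T\|$ are $O(n\rho/p)=O(n^{-\varepsilon/4})$. For a unit vector $v$, Hölder's inequality gives $\mathbb E\,\gamma_s^2\langle d,v\rangle^2\le C_q\rho^{1-1/q}$. Since $\rho\ge n^{-2}$, a large fixed $q$ yields $n\|\mathbb EX_i^TX_i\|=O(n^{-\varepsilon/8})$. By item 2, $\max_i\|X_i\|$ is negligible.

Independent centered $p\times p$ matrices $Z_i$ satisfy (Tropp 2016)

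$$\mathbb E\Big\|\sum_i Z_i\Big\|^2\le CV\ln p+C(\ln p)^2\,\mathbb E\max_i\|Z_i\|^2,$$

where $V$ is the larger of $\|\sum_i\mathbb EZ_iZ_i^T\|$ and $\|\sum_i\mathbb EZ_i^TZ_i\|$. Apply this to $Z_i=X_i-\mathbb EX_i$ and use Markov's inequality. For some $c>0$, with high probability, $E$ and all the matrices $E_j=E-X_j-X_j^T$ have norm at most $n^{-c}$. In particular $N\succeq0$. Clearly $UN=0$.

*Step 4: the signs.* Separating the contribution of row $j$ gives

$$Nd_j=d_j-a_j+\Big(1-\frac{\|a_j\|^2}p\Big)(\gamma_j-\Pi\gamma_j)+\frac{\langle\gamma_j,Pd_j\rangle}p\,(d_j-a_j)+PE_jPd_j.$$

The matrix $E_j$ is independent of $d_j$. Given $E_j$ with $\|E_j\|\le n^{-c}$, an entry of the last term exceeds $n^{-c/2}$ in modulus with probability at most $2\exp(-n^c/2)$. So, with high probability, all these entries are $o(1)$.

By Eq. 6 and $\tau=O(1/\ln n)$, with high probability all entries of all $a_j$ and $\gamma_j$ are $O(1)$. Item 3 and $\Pi_{ss}=o(1)$ then give $\|\Pi\gamma_j\|_\infty=o(1)$. Items 2 and 4 give $\langle\gamma_j,Pd_j\rangle/p=o(1)$ and $\|a_j\|^2/p=o(1)$. These bounds are uniform in $j$. Hence, for all $j$ and $s$,

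$$d_{js}(Nd_j)_s=1-d_{js}\left(a_{js}-\varphi(a_{js})\right)+o(1)\ge\eta-o(1)>0.$$

Lemma 3 completes the proof. ∎

### 4.4 Local connections

Let the cells form a square array. A network has *radius* $r$ if $W_{ij}=0$ whenever the row indices or the column indices of cells $i$ and $j$ differ by more than $r$. The next proof uses a gluing argument of the kind familiar in rigidity theory (cf. Singer and Cucuringu 2010).

**Theorem 4** *Suppose that the vectors $d_i$ of every $r\times r$ square of cells span $\mathbb R^p$. If a monostable network realizes the training set, then so does a monostable network of radius $r$. For random $D$, the hypothesis holds with probability at least $1-1/n$ when $r^2\ge p+2\log_2n$.*

*Proof* We may assume that the side of the array exceeds $r$. Call the $(r+1)\times(r+1)$ squares *windows*, and let $Q$ belong to the given solution. We first find a symmetric $Q_0$ of radius $r$ with $Q_0D=QD$.

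Let $X$ be orthogonal to all matrices $Q_0D$ of this kind. On each window $J$, the corresponding rows satisfy $X_JD_J^T+D_JX_J^T=0$. Since $D_J$ has rank $p$, this implies $X_J=D_JA_J$ with $A_J$ antisymmetric. Adjacent windows share an $r\times r$ square, so all the $A_J$ equal one matrix $A$. Then $\operatorname{tr}(X^TQD)=\operatorname{tr}(A^TD^TQD)=0$. This proves that $Q_0$ exists.

Let $Q_1$ be the sum, over all windows, of the projectors of $\mathbb R^J$ onto the orthogonal complement of the range of $D_J$. It is positive semidefinite and has radius $r$. The same overlaps show that its kernel is the range of $D$, on which $Q_0$ is positive definite. Hence $Q_0+kQ_1\succ0$ for large $k$, and $(Q_0+kQ_1)D=QD$. Equation 4 is preserved.

Finally, a subspace of dimension $j$ contains at most $2^j$ sign vectors. So a given square fails the hypothesis with probability at most $\sum_{j<p}2^{j-r^2}\le n^{-2}$. ∎

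By Theorems 1, 3 and 4, in the range of Eq. 3 the projected RPLA attains that capacity with a radius $O(\sqrt{m\ln n})$. No larger radius improves it to first order.

## 5 Networks beyond the monostable bound

### 5.1 Several equilibria

The next construction uses some cells as temporary hidden units and then overwrites them. It relies on a weak signal triggering a much stronger one, a device also used in symmetric networks by Šíma and Orponen (2003).

**Theorem 5** *There is a constant $c>0$ with the following property. Let $p\le cn$, and let the inputs be distinct bipolar vectors. With high probability as $n\to\infty$, some symmetric network with thresholds and with all $W_{ii}\ge2$ realizes the training set from the initial state $x(0)=(-1,\dots,-1)$.*

*Proof* Put $\xi=(x+\mathbf 1)/2$ and $z=(y+\mathbf 1)/2$, so that $z$ is $\xi$ clipped to $[0,1]$. Then $\dot\xi=-\xi+Wz+h(u)$ and $\xi(0)=0$, where $h$ is an affine function which we may choose freely.

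Split the cells into two halves $H$ and $R$. With high probability, each $d^s$ has a proportion of entries $+1$ between $1/4$ and $3/4$ on each half. For small $c$, choose distinct *selector* cells $j(s)\in H$ with $d_{j(s),s}=1$. Let $z^s\in\{0,1\}^R$ be the desired output on $R$, and let $\mu_s$ be its mean.

*Weights.* Put $\delta=1/(8n)$ and $A=2/\delta$. Set $h=0$ on $R$, $h=-A$ on the non-selectors in $H$, and

$$h_{j(s)}(u)=1+A(\langle u^s,u\rangle-m).$$

Thus $h_{j(s)}(u^s)=1$, and $h_j(u^s)\le-A$ for every other $j\in H$. Set $W_{HH}=2I$. The vector $w_j$ of weights between $j\in H$ and $R$ is chosen so that

$$\langle w_j,z^t\rangle=2d_{jt}-h_j(u^t)\quad\text{whenever }j\ne j(t). \tag{12}$$

In addition, $w_{j(s)}$ must be a positive constant on the support of $z^s$ and nonpositive elsewhere.

To see that this is possible, let $Z_s$ be the matrix with columns $z^t$, $t\ne s$, restricted to the cells outside the support of $z^s$. There is an absolute constant $c_1>0$ such that, for small $c$ and with high probability, for all $s$ and $v$,

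$$\|Z_sv\|_1\ge c_1n\|v\|,\qquad\sum_{t\ne s}\langle z^s-\mu_s\mathbf 1,z^t\rangle^2\le(c_1n/8)^2. \tag{13}$$

For the first bound, condition on $z^s$ and subtract the rows of $Z_s$ in disjoint pairs. The resulting matrix has independent symmetric entries, and its norm is $O(\sqrt n)$ except with probability $e^{-\Omega(n)}$. For a fixed unit $v$, the Paley–Zygmund and Chernoff inequalities show that its image has $\ell_1$ norm $\Omega(n)$, except with probability $e^{-\Omega(n)}$. A net of $e^{O(p)}$ unit vectors gives the bound for all $v$. The same argument shows that the $z^t$ are linearly independent, which settles Eq. 12 for non-selectors.

For the second bound, the inner products are, given $z^s$, independent centered subgaussian variables with variance proxy at most $n$. Their squares therefore sum to $O(cn^2)$ except with probability $e^{-cn}$.

Now take $w_{j(s)}=k(z^s-\mu_s\mathbf 1+v)$, where $v$ vanishes on the support of $z^s$ and $\|v\|_\infty\le1/4$. This vector has the required signs. By duality and Eq. 13, the values of $Z_s^Tv$ cover the ball of radius $c_1n/4$. So Eq. 12 is solvable for large $k$.

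Finally, let $P_0$ be the projector onto the span of the vectors $z^s-\mu_s\mathbf 1$, so that $P_0z^s=z^s-\mu_s\mathbf 1$. Set

$$W_{RR}=2I+\Lambda P_0,\qquad \Lambda=8\Big(2+\max_{i\in R}\sum_{j\in H}|W_{ij}|\Big).$$

*Transient.* Apply the input $u^s$. At first only $j(s)$ and the support of $z^s$ become active, and the output on $R$ is $r(t)z^s$ for a scalar $r(t)$. Indeed, the cells of the support obey identical equations, and the other cells of $R$ receive nonpositive drive. While $r\le1-\delta$, Eq. 12 shows that each $j\in H\setminus\{j(s)\}$ receives

$$(1-r)h_j(u^s)+2rd_{js}\le-\delta A+2=0.$$

The selector receives at least $1+2z_{j(s)}$, so it saturates and stays saturated. It drives $r$ to $1-\delta$ in finite time.

Consider next the region where $\xi_i\ge1-\delta$ on the support of $z^s$ and $\xi_i\le0$ on the rest of $R$. There $\|P_0(z_R-z^s)\|_\infty\le\delta\sqrt n\le1/8$. By the choice of $\Lambda$, the drive is at least 2 on the support and at most $-2$ on the rest of $R$, whatever the outputs on $H$. So the region is invariant, and $z_R=z^s$ after a finite time.

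From then on, each $j\in H\setminus\{j(s)\}$ obeys $\dot\xi_j=-\xi_j+2z_j+2d_{js}$. From any state, this equation brings $z_j$ permanently to $(1+d_{js})/2$ in finite time. ∎

### 5.2 Nearly bipolar outputs

**Theorem 6** *There is a constant $c>0$ with the following property. Fix $\delta\in(0,1)$, let $p\le c\delta^2n/\ln n$, and let the inputs be bipolar with $|\langle u^s,u^t\rangle|\le\delta m/8$ for $s\ne t$. With high probability as $n\to\infty$, some monostable network has steady-state outputs $y^s$ with $\|y^s-d^s\|_\infty\le\delta$ for all $s$.*

Random inputs satisfy the hypothesis with high probability if $\ln n=o(m)$.

*Proof* Choose disjoint groups $J_1,\dots,J_p$ of $\ell=\lfloor n/p\rfloor$ cells. Put $G_{is}=d_{is}/\ell$ for $i\in J_s$, and $G_{is}=0$ otherwise. For small $c$, Hoeffding's inequality shows that with high probability $|(D^TG)_{ts}|\le\delta/8$ for all $t\ne s$.

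Form $Y$ from $D$ as follows. For $t\ne s$, multiply the entries $d_{it}$, $i\in J_s$, by a common factor in $[1-\delta,1]$, either on the cells where $d_{it}=d_{is}$ or on those where $d_{it}\ne d_{is}$. Each kind makes up at least $7/16$ of the group. So $(Y^TG)_{ts}$ can be given any value in $[-\delta/4,\delta/4]$, separately for each pair $(t,s)$. The matrix $G$ remains compatible with $Y$, and the diagonal entries of $Y^TG$ are 1.

We can thus arrange that

$$Y^TG=(1+\eta)\,U^TU/m-\eta I$$

for any $\eta\in(0,1]$. Choose $\eta$ so that this matrix is invertible. Then $Y$ has rank $p$, and Lemma 1 applies. ∎

## 6 Conclusion

Monostable networks with exactly bipolar outputs have counterparts of both classical perceptron theorems. A perceptron-type rule finds a solution whenever one exists. For random bipolar patterns with $m^b\le n\le e^m$, $b>1$, the capacity is asymptotically $2m\ln(n/m)$, and local feedback attains it. Theorems 5 and 6 show that a much larger capacity is available if either monostability or exact saturation is given up.

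The capacity results concern space-variant weights and inputs shared by all cells; only Theorem 1 is a learning guarantee for space-invariant templates. The bounds of Theorem 3 do not match when $n=m^{1+o(1)}$, and the capacity at a fixed ratio $n/m$ remains open.
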